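# A short proof of real-time game theoretic coordination in competitive mobility-on-demand systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits a theorem of Zhu and Frazzoli, according to which a projected primal-dual algorithm lets competing vehicle sharing companies track a regularized Nash equilibrium while regulating the user queues. We show that each of its three conclusions is false in the printed generality. We then give a short, self-contained proof of a corrected theorem for the same algorithm and gain condition. When the minimum service rate, a free parameter of the model, is small, the delivery and queue conclusions hold as printed, and the rebalancing conclusion holds with a different graph constant. We also improve the queue bound from linear to quadratic in the regularization error.

## I. Introduction

In a mobility-on-demand (MoD) system, users take a shared vehicle at one station and leave it at another. Operators must therefore move empty vehicles as well as serve the waiting users. Pavone et al. [7] treat a single operator. Zhu and Frazzoli [9] treat several competitors, who follow the equilibrium of a game that changes with the queues. Their main result [9, Theorem 4.1] bounds the asymptotic errors in the delivery rates, the rebalancing rates and the queue lengths.

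*Literature review.* We know of no proof of that result other than the argument in [9], which uses four lemmas, a five-part proposition and six further claims. The closest later work concerns time-varying optimization. Fazlyab et al. [5] track a barrier minimizer by prediction and correction. Davydov et al. [3] prove exact tracking for smooth contracting dynamics with feedforward, and contraction of projected dynamics for Lipschitz maps. These results do not apply directly, because here the feedforward lies inside a projection and the game map is singular.

Several of our tools are borrowed. Writing increments of gradients and projections as slope matrices follows Qu and Li [8, Lemmas 1 and 3]. The link between dual regularization and quadratic penalties is classical [2]. Lemma 3.3 is an explicit Hoffman bound [6], proved by the usual cancellation of cycles; see [4]. The damping of gains by barrier curvature also appears in [1]. The comparison points in Proposition 3.1 and the estimate behind (6) adapt [9, Proposition 3.1]. No result from these papers is assumed.

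*Contributions.* The printed theorem cannot be proved as it stands, and the Appendix refutes its conclusions one at a time. We prove it with three corrections, each justified by one of these examples:

- The equilibrium must respect the box onto which the algorithm projects. This is asserted without proof in [9]. We prove it when the minimum rate $a$ is small, a choice that [9, footnote 1] allows.
- The rebalancing constant $\|A\|$ is replaced by one that grows with the network.
- In the queue bound, either $a$ is small or it is replaced by $Na$, as in the controller of [9].

Two observations shorten the proof. First, the multipliers pair off into a quadratic penalty, so one convexity inequality gives every residual estimate. Second, the projection and the barriers both act coordinatewise, so the barrier curvature has a favorable sign and can be discarded. We never have to bound the trajectory uniformly away from the singularities.

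## II. Problem formulation

We recall the setting of [9]. Norms are Euclidean unless marked otherwise.

### A. Model

*1) User queues.* The set $\mathbb S$ of $s\ge2$ stations carries a connected undirected graph, and $\mathcal E$ is the set of ordered pairs of adjacent stations. Users reach station $\kappa$ at rate $c_\kappa(t)$, and a fixed fraction $a_{\kappa\kappa'}$ of them travel to the neighbor $\kappa'$. Player $i\in\{1,\dots,N\}$ serves them at rate $\beta^{[i]}_\kappa$. The queue $Q_\kappa\ge0$ obeys
$$\dot Q_\kappa=c_\kappa-\sum_i\beta^{[i]}_\kappa, \tag{1}$$
where the right side is replaced by its positive part when $Q_\kappa=0$. Put $\xi=(Q,c)$.

*2) Vehicles.* Player $i$ moves empty vehicles at rates $\alpha^{[i]}\in\mathbb R^{\mathcal E}$. Let $A$ be the incidence matrix, $(A\alpha)_\kappa=\sum_{\kappa'}(\alpha_{\kappa'\kappa}-\alpha_{\kappa\kappa'})$. With $z^{[i]}=(\beta^{[i]},\alpha^{[i]})$, the player's stock at $\kappa$ changes at rate
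$$h^{[i]}_\kappa(z^{[i]})=(A\alpha^{[i]})_\kappa-\beta^{[i]}_\kappa+\sum_{\kappa'}a_{\kappa'\kappa}\beta^{[i]}_{\kappa'} .$$
We call $z^{[i]}$ *balanced* if $h^{[i]}(z^{[i]})=0$.

*3) Players.* Each coordinate $x$ of $z^{[i]}$ has a ceiling $\bar x$, equal to $\beta^{[i]}_{\max}$ or $\alpha^{[i]}_{\max}$. Fix $a>0$ below half of every ceiling. The boxes $\hat Z_i$ and $Z_i$ are defined by $x\in[0,\bar x]$ and $x\in[a,\bar x-a]$, respectively, and $\hat Z$, $Z$ are their products. The cost of player $i$ is
$$f_i(z^{[i]})=\sum_{(\kappa,\kappa')\in\mathcal E}\mathcal C_i(\alpha^{[i]}_{\kappa\kappa'})-\sum_{\kappa}\mathcal B_i(\beta^{[i]}_\kappa).$$
It is smooth on $\hat Z_i$, with $-\mathcal B_i''\ge\rho_i>0$ and $\mathcal C_i''\ge\rho_i'>0$. Write $\beta_{\max}=\sum_i\beta^{[i]}_{\max}$ and $\alpha_{\max}=\sum_i\alpha^{[i]}_{\max}$.

### B. Objective

Given a service command $\zeta\in\mathbb R^{\mathbb S}$, each player minimizes $f_i$ over the balanced points of $Z_i$, subject to the shared constraint $G:=\sum_i\beta^{[i]}-\zeta=0$. The aim is to track a regularized equilibrium of this game while keeping each $Q_\kappa$ near a target $\bar Q_\kappa>0$.

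### C. Assumptions

**Assumption 2.1.** The ceilings $\beta^{[i]}_{\max}$ are equal, and $c_\kappa(t)\in[c_{\min},c_{\max}]$, where $2Na\le c_{\min}<c_{\max}<\beta_{\max}-Na$.

**Assumption 2.2.** The derivatives $\dot c_\kappa$ are bounded.

**Assumption 2.3.** Every $\beta^{[i]}\in[a,\beta^{[i]}_{\max}-a]^{\mathbb S}$ extends to a balanced point of $Z_i$.

As in [9], $\delta_\xi>0$ denotes a bound on $\|\dot\xi(t)\|$ for $t\ge0$.

## III. Preliminaries

### A. The controller

Put $B_+=\beta_{\max}-c_{\max}-Na$ and $B_-=c_{\min}/2$. The command $\zeta=U(\xi)$ of [9] can be written as
$$\zeta_\kappa=c_\kappa+\phi(Q_\kappa-\bar Q_\kappa),\qquad \phi(x)=\frac{e^x-1}{e^x/B_++1/B_-}.$$
The function $\phi$ increases from $-B_-$ to $B_+$ and has bounded derivative. Let $D_U^{(1)}$ bound $\|dU/d\xi\|$. Assumption 2.1 gives
$$\zeta_\kappa\in[c_\kappa-B_-,\,c_\kappa+B_+]\subseteq[Na,\,\beta_{\max}-Na]. \tag{2}$$

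### B. The regularized game

Fix $\epsilon,\tau>0$ and let $\psi(x)=\ln(x/a)$. Summing over the coordinates $x$ of $z^{[i]}$, define
$$\Phi_i=f_i-\tau\sum_x\big(\psi(x)+\psi(\bar x-x)\big),\qquad \Phi=\sum_i\Phi_i .$$
Stack the residuals as $r(z,\zeta)=(G,h^{[1]},\dots,h^{[N]})=Rz-(\zeta,0)$.

In [9], the inequalities $\pm r\le0$ receive multipliers $\nu^\pm>0$, each regularized by a quadratic term and a logarithmic barrier. Every player's objective is convex, or concave, in that player's own variable. Hence the equilibria $\eta=(z,\nu^+,\nu^-)$ are the zeros of the game map, called $\nabla\Omega$ in [9]:
$$F(\eta,\zeta)=\begin{pmatrix}\nabla\Phi(z)+R^{T}(\nu^+-\nu^-)\\ \epsilon\nu^+-\tau/\nu^+-r\\ \epsilon\nu^--\tau/\nu^-+r\end{pmatrix}=T(\eta)+S\eta+J_N\zeta. \tag{3}$$
Divisions are coordinatewise. The domain $\mathcal D$ is a product of intervals $I_j$, each equal to $(0,\bar x)$ or $(0,\infty)$. The matrices $S$ and $J_N$ are constant, and $S$ is skew-symmetric. The map $T(\eta)=(T_j(\eta_j))_j$ is coordinatewise, with
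$$T_j'\ge\rho:=\min\{\epsilon,\ \min_i\rho_i,\ \min_i\rho_i'\}.$$

**Lemma 3.1.** *The map $F(\cdot,\zeta)$ has a unique zero $\tilde\eta$. Its primal part $\tilde z$ minimizes $\Phi+\|r\|^2/(2\epsilon)$. With $\tilde r=r(\tilde z,\zeta)$ and $g(x)=(x+\sqrt{x^2+4\epsilon\tau})/(2\epsilon)$,*
$$\tilde\nu^\pm=g(\pm\tilde r),\qquad \epsilon\nabla\Phi(\tilde z)=-R^T\tilde r. \tag{4}$$

*Proof.* The last two rows of (3) vanish exactly when $\nu^\pm=g(\pm r)$, and then $\nu^+-\nu^-=r/\epsilon$. The first row becomes the gradient of $\Phi+\|r\|^2/(2\epsilon)$. This function is strictly convex and tends to $+\infty$ at the boundary of $\hat Z$. ∎

### C. Approximation errors

We keep the constants of [9]:
$$\delta_i=\max_{Z_i}f_i-\min_{Z_i}f_i+2\tau\big(s\,\psi(\beta_{\max})+|\mathcal E|\,\psi(\alpha_{\max})\big),$$
$$\varsigma_G^2=N\epsilon\max_i(\delta_i+2s\tau),\qquad \varsigma_h^2=\epsilon\max_i\big(\delta_i+(2s-1)\tau\big).$$

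**Proposition 3.1.** *Suppose that $\zeta\in[Na,\beta_{\max}-Na]^{\mathbb S}$ and $\tilde z\in Z$. Then $\|\tilde h^{[i]}\|^2\le\epsilon\delta_i$, and*
$$\tilde G_\kappa\cdot\Big(\sum_i\tilde\beta^{[i]}_\kappa-w\Big)\le\varsigma_G^2\qquad\text{for all }w\in[Na,\beta_{\max}-Na]. \tag{5}$$
*In particular, $w=\zeta_\kappa$ gives $|\tilde G_\kappa|\le\varsigma_G$.*

*Proof.* For $z\in Z$, (4) and convexity give
$$\langle\tilde r,\tilde r-r(z,\zeta)\rangle=\epsilon\langle\nabla\Phi(\tilde z),z-\tilde z\rangle\le\epsilon\sum_i\big(\Phi_i(z^{[i]})-\Phi_i(\tilde z^{[i]})\big).$$
Each summand is at most $\delta_i$, because $\psi(x)$ and $\psi(\bar x-x)$ lie in $[0,\psi(\bar x)]$ on $Z_i$.

For the first bound, obtain $z$ from $\tilde z$ by changing only $\tilde\alpha^{[i]}$, so as to balance player $i$ (Assumption 2.3). The left side is then $\|\tilde h^{[i]}\|^2$, and only one summand remains.

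For (5), change every $\tilde\beta^{[i]}_\kappa$ to $w/N$, keep the other deliveries, and balance all players. The left side is then that of (5) plus $\sum_i\|\tilde h^{[i]}\|^2$. ∎

Next, let $d$ be the maximum of $\|\nabla\sum_if_i+R^Tr/\epsilon\|_\infty$ over $z\in\hat Z$ and $\zeta\in[0,\beta_{\max}]^{\mathbb S}$. For such $\zeta$, (4) shows that each coordinate $x$ of $\tilde z$ satisfies $|\tau/x-\tau/(\bar x-x)|\le d$. The larger of $x$ and $\bar x-x$ is at least $\bar x/2$, so
$$\min\{x,\bar x-x\}\ge\tfrac43a_0,\qquad\text{where } a_0:=\tfrac34\min_{\bar x}\frac{\tau}{d+2\tau/\bar x}. \tag{6}$$
The number $a_0>0$ does not depend on $a$.

### D. Sensitivity analysis

The matrix $T'(\eta)+S$ has symmetric part at least $\rho I$. Hence
$$J(\eta)=-(T'(\eta)+S)^{-1}J_N$$
is well defined, with $\|J\|\le\|J_N\|/\rho$. The implicit function theorem gives $d\tilde\eta/d\zeta=J(\tilde\eta)$.

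**Lemma 3.2.** *The map $J$ extends smoothly to the closure of $\mathcal D$. Its $j$th row vanishes wherever $\eta_j$ is an endpoint of $I_j$.*

*Proof.* The derivative $T_j'(x)$ is $\epsilon+\tau/x^2$ for a multiplier. For a rate, it is a smooth positive function plus $\tau/x^2+\tau/(\bar x-x)^2$. So the diagonal matrix $W=(T')^{-1}\ge0$ extends smoothly, and $W_{jj}=0$ at the finite endpoints of $I_j$.

The matrix $I+WS$ is always invertible. Indeed, $y=-WSy$ implies $0=\langle y,Sy\rangle=-\|W^{1/2}Sy\|^2$, and so $y=0$. Thus $J=-(I+WS)^{-1}WJ_N$ extends smoothly. The identity $J=-W(SJ+J_N)$ gives the second assertion. ∎

### E. Rebalancing errors

**Lemma 3.3.** *Let $(\beta,\hat\alpha)\in Z_i$. Let $\alpha$ be the point nearest to $\hat\alpha$ for which $(\beta,\alpha)\in Z_i$ is balanced. Then*
$$\|\alpha-\hat\alpha\|\le\Gamma\,\|h^{[i]}(\beta,\hat\alpha)\|,\qquad\Gamma:=\sqrt{(s^2-1)/6}.$$

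*Proof.* Put $y=\hat\alpha-\alpha$ and $h=Ay=h^{[i]}(\beta,\hat\alpha)$. Reverse the arcs on which $y<0$, and regard $|y|$ as a flow with net inflows $h$. Its support has no directed cycle. Otherwise, cancelling a little flow around the cycle would move $\alpha$ coordinatewise toward $\hat\alpha$, staying in the box and preserving $A\alpha$.

Number the stations so that all flow runs from lower to higher numbers. The flow leaving $\{1,\dots,k\}$ totals $|h_1+\dots+h_k|$, and every arc carrying flow leaves one of these sets. Since the entries of $h$ sum to zero, the Cauchy–Schwarz inequality gives
$$\|y\|^2\le\sum_{k=1}^{s-1}\Big\langle h,\ \mathbf 1_{\{1,\dots,k\}}-\tfrac ks\mathbf 1\Big\rangle^2\le\sum_{k=1}^{s-1}\frac{k(s-k)}{s}\|h\|^2=\Gamma^2\|h\|^2.\qquad∎$$

## IV. Real-time game theoretic coordination

### A. Algorithm statement

Let $\delta_v$ bound $\|J\dot\zeta\|$. Let $M$ be the box in which the multipliers of $G$ lie in $[0,g(\varsigma_G)+\delta_v]$ and those of the $h^{[i]}$ lie in $[0,g(\varsigma_h)+\delta_v]$. Put $K=Z\times M$. With gain $\gamma>0$ (called $\alpha$ in [9]), the coordinator is
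$$\dot\eta=\mathbb P_K\big[\eta-\gamma F(\eta,\zeta)+J(\eta)\dot\zeta\big]-\eta,\qquad \zeta=U(\xi). \tag{7}$$
It starts in $K$ with positive multipliers, so that $F$ is defined. Player $i$ holds the estimate $z^{[i]}=(\beta^{[i]},\hat\alpha^{[i]})$. It implements $\beta^{[i]}$ and the projection $\alpha^{[i]}$ of Lemma 3.3, which keeps its vehicle stocks constant.

We consider any locally absolutely continuous solution of (1) and (7) on $[0,\infty)$, and write $\tilde\eta(t)$ for the equilibrium at $\zeta(t)$. Differential relations hold almost everywhere. Since $\dot\eta+\eta\in K$, variation of constants gives $\eta(t)\in e^{-t}\eta(0)+(1-e^{-t})K$. Hence $\eta(t)\in K\cap\mathcal D$ for all $t$.

### B. Performance of the closed-loop system

Let $L_J$ be a Lipschitz constant of $J$ on $\hat Z\times M$; one exists by Lemma 3.2. Let $L_\Omega$ bound $\|T'+S\|$ on some nonempty subset of $\mathcal D$. Taking symmetric and skew parts shows that $L_\Omega\ge\max\{\rho,\|S\|\}$. Put
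$$q=L_JD_U^{(1)}\delta_\xi,\qquad \vartheta^2=1-\gamma\rho+\gamma^2L_\Omega^2+q^2+(1+\gamma L_\Omega)q,$$
$$\Delta_{\min}=\ln\Big(1+\frac{2\varsigma_G}{B'}+\frac{\varsigma_G}{B_-}e^{\bar Q_\kappa}\Big),\qquad\Delta_{\max}=-\ln\Big(1-\frac{2\varsigma_G}{B'}\Big).$$

The statement in [9] takes $B'=B_++(N-1)a$ and presupposes $2\varsigma_G<B'$. It says that Assumptions 2.1–2.3 and $\vartheta<1$ imply
$$\|\beta^{[i]}-\tilde\beta^{[i]}\|\to0, \tag{Z1}$$
$$\limsup\|\alpha^{[i]}-\tilde\alpha^{[i]}\|\le\|A\|\varsigma_G, \tag{Z2}$$
$$\limsup|Q_\kappa-\bar Q_\kappa|\le\max\{\Delta_{\min},\Delta_{\max}\}. \tag{Z3}$$
The corrected theorem is as follows.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold and let $\vartheta<1$. Suppose that $a\le a_0$ or, more generally, that*
$$\tilde z(t)\in Z\ \text{ and }\ \tilde z(t)+\dot{\tilde z}(t)\in Z\quad\text{for all large }t. \tag{H}$$
*Then the following hold as $t\to\infty$.*

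1. *$\|\eta-\tilde\eta\|=O(e^{-(1-\vartheta^2)t})$. In particular, (Z1) holds.*
2. *$\limsup\|\alpha^{[i]}-\tilde\alpha^{[i]}\|\le\Gamma\varsigma_G/\sqrt N$.*
3. *Every limit point of $\phi(Q_\kappa-\bar Q_\kappa)$ lies in $[-\varsigma_G^2/B_-,\ \varsigma_G^2/B_+]$.*
4. *(Z3) holds for any $B'$ with $2\varsigma_G<B'\le\frac65B_+$.*

**Remark 4.1.** Part 4 gives (Z3) as printed when $5(N-1)a\le B_+$. It gives (Z3) for every $a$ if $Na$ replaces $a$ in $\Delta_{\min}$ and $\Delta_{\max}$, that is, if $B'=B_+$.

Part 2 gives (Z2) as printed when $s^2-1\le6N\|A\|^2$. Its proof also gives (Z2) when $\epsilon$ is small for fixed $a$ and $\tau$. Indeed, (4) yields $A^T\tilde h^{[i]}=O(\epsilon)$, and $A^T$ is injective on vectors with zero sum. So $\tilde h^{[i]}=O(\epsilon)$, whereas $\varsigma_G$ is proportional to $\sqrt\epsilon$.

Condition (H) is close to necessary. Claim 1 below derives it whenever $\tilde z$ stays at distance $4a/3$ from the boundary of $\hat Z$. Conversely, $z-\tilde z\to0$ forces that distance to be at least $a-o(1)$.

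**Remark 4.2.** We have restored a minus sign in $J$ that is missing in [9]. We take $D_U^{(1)}$, $\delta_v$, $L_J$ and $L_\Omega$ to be the bounds they stand for in the proof in [9], rather than the closed forms in its appendix. There, $L_J$ is taken on a smaller box $Y$, which excludes some admissible initial states. Suppose one grants, as that proof does, that $\eta,\tilde\eta\in Y$ and that $\tilde\eta,\ \tilde\eta+\dot{\tilde\eta}\in K$. Then Claim 1 is unnecessary, and the remaining claims hold with the constant on $Y$.

*Proof of Theorem 4.1.* The condition $\vartheta<1$ gives $q<\gamma\rho-\gamma^2L_\Omega^2\le\rho^2/(4L_\Omega^2)\le\frac14$. Also, $L_J\|\dot\zeta\|\le q$ and $\dot{\tilde\eta}=J(\tilde\eta)\dot\zeta$.

**Claim 1:** *For large $t$, both $\tilde\eta$ and $\tilde\eta+\dot{\tilde\eta}$ lie in $K$.*

We have $\tilde z\in Z$, by (6) or by (H). By (2), (4) and Proposition 3.1, the multipliers of $G$ are at most $g(\varsigma_G)$, and the others are at most $g(\varsigma_h)$. So $\tilde\eta\in K$. Since $\|\dot{\tilde\eta}\|\le\delta_v$, the point $\tilde\eta+\dot{\tilde\eta}$ respects the upper bounds in $M$.

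Now compare $\tilde\eta$ with the point obtained by moving $\tilde\eta_j$ to the nearest endpoint of $I_j$. Lemma 3.2 gives
$$|\dot{\tilde\eta}_j|\le q\operatorname{dist}(\tilde\eta_j,\partial I_j)\le\tfrac14\operatorname{dist}(\tilde\eta_j,\partial I_j).$$
Hence the multipliers of $\tilde\eta+\dot{\tilde\eta}$ are positive. Its rates lie in $Z$, either by (H) or, when $a\le a_0$, by this estimate and (6).

**Claim 2:** *Part 1 holds.*

Put $y=\eta-\tilde\eta$ and $v=(J(\eta)-J(\tilde\eta))\dot\zeta$, so that $\|v\|\le q\|y\|$ for large $t$. Since $F(\tilde\eta,\zeta)=0$, the scalar mean value theorem gives $F(\eta,\zeta)=Hy+Sy$, with $H$ diagonal and $H\ge\rho I$.

By Claim 1, $\mathbb P_K$ fixes $\tilde\eta+\dot{\tilde\eta}$. Projection onto a box acts coordinatewise, with slopes in $[0,1]$. So for some diagonal $\Theta$ with $0\le\Theta\le I$,
$$\dot y+y=\mathbb P_K[\eta-\gamma F+J(\eta)\dot\zeta]-\mathbb P_K[\tilde\eta+\dot{\tilde\eta}]=\Theta\,(y-\gamma Hy-\gamma Sy+v).$$
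Both $\Theta$ and $H$ are diagonal, so $\langle\Theta y,Hy\rangle\ge\rho\langle\Theta y,y\rangle$. Using also $Sy\perp y$, we obtain
$$\begin{aligned}\langle y,\dot y\rangle+\|y\|^2&\le\langle\Theta y,\ (1-\gamma\rho)y-\gamma Sy+v\rangle\\&\le\Big(\sqrt{(1-\gamma\rho)^2+\gamma^2\|S\|^2}+q\Big)\|y\|^2\\&\le(1-\gamma\rho+\gamma^2L_\Omega^2+q)\|y\|^2\ \le\ \vartheta^2\|y\|^2 .\end{aligned}$$
The third inequality uses $\sqrt{1+x}\le1+x/2$ and $\rho,\|S\|\le L_\Omega$. Grönwall's inequality proves the claim.

**Claim 3:** *Part 2 holds.*

By Lemma 3.3, Claim 2 and the linearity of $h^{[i]}$,
$$\|\alpha^{[i]}-\tilde\alpha^{[i]}\|\le\Gamma\|h^{[i]}(z^{[i]})\|+\|\hat\alpha^{[i]}-\tilde\alpha^{[i]}\|=\Gamma\|\tilde h^{[i]}\|+o(1).$$
Proposition 3.1 gives $\|\tilde h^{[i]}\|\le\sqrt{\epsilon\delta_i}\le\varsigma_G/\sqrt N$.

**Claim 4:** *Part 3 holds.*

Put $x=Q_\kappa-\bar Q_\kappa$ and $p=\sum_i\tilde\beta^{[i]}_\kappa-c_\kappa$, so that $\tilde G_\kappa=p-\phi(x)$. By (2), we may take $w=c_\kappa\pm B_\pm$ in (5). This gives
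$$(\phi(x)-p)(B_+-p)\le\varsigma_G^2,\qquad(p-\phi(x))(B_-+p)\le\varsigma_G^2 .$$
Fix $0<\omega<\min\{B_+,B_-\}$, and put $\theta_\pm=\omega+\varsigma_G^2/(B_\pm-\omega)$. The first inequality shows that $\phi(x)>\theta_+$ forces $p>\omega$. The second shows that $\phi(x)<-\theta_-$ forces $p<-\omega$.

By Claim 2, the right side of (1) is $-p+o(1)$. So for large $t$ we have $\dot x\le-\omega/2$ in the first case and $\dot x\ge\omega/2$ in the second. Since $\phi$ is increasing, $\phi(x)$ enters $[-\theta_-,\theta_+]$ in finite time and stays there. Now let $\omega\downarrow0$.

**Claim 5:** *Part 4 holds.*

Put $\sigma_\pm=\varsigma_G/B_\pm$. Then $\sigma_+<\frac35$ and $\sigma_+\le2\varsigma_G/B'$. Since $\varsigma_G^2/B_+<B_+$, part 3 shows that $x$ is bounded, and that every limit point $X\ge e^{-\bar Q_\kappa}$ of $e^{x}$ satisfies
$$-\sigma_+\sigma_-X-\sigma_-^2\ \le\ X-1\ \le\ \sigma_+^2X+\sigma_+\sigma_- .$$
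Since $\sigma_+\le1-\sigma_+^2$, the right inequality gives $X\le1+\sigma_++\sigma_-$. The left one gives $1-\sigma_-^2\le(1+\sigma_-)X$, so $X\ge1-\sigma_-$. Hence $1/X\le1+\sigma_-/X\le1+\sigma_-e^{\bar Q_\kappa}$. Both $X$ and $1/X$ are therefore at most $e^{\Delta_{\min}}$. ∎

## V. Conclusions

The coordinator of [9] tracks the regularized equilibrium exponentially fast once that equilibrium respects the projection box, as it does for small $a$. The proof rests on one convexity inequality, one coordinatewise energy estimate and one flow bound. The printed statement needs the three corrections made here.

## VI. Appendix: counterexamples

All three examples use $\beta^{[i]}_{\max}=6$, $\alpha^{[i]}_{\max}=8$, $\mathcal C_i(x)=(x-4)^2$, $\bar Q_\kappa=1$ and $a\le1$. Assumption 2.3 holds with $\alpha_{\kappa'\kappa}=a+a_{\kappa\kappa'}\beta_\kappa$.

Each example is a stationary solution of the closed loop, for every $\gamma$, so every $\delta_\xi>0$ is admissible. The constants $L_J$ and $L_\Omega$ stay bounded as $\delta_\xi\downarrow0$, whether they are defined as above or by the closed forms in [9]. Choosing first $\gamma$ and then $\delta_\xi$ small therefore gives $\vartheta<1$.

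### A. (Z1) fails without (H)

Take two stations, $N=2$, $a=1$, $\tau=11/20$, $[c_{\min},c_{\max}]=[4,8]$ and
$$\mathcal B_1(x)=36-x^2,\qquad\mathcal B_2(x)=36-(6-x)^2.$$
Let $\epsilon$ be small enough that $2\varsigma_G<B'$. Let $c_\kappa=6$ and $Q=\bar Q$, so that $\zeta_\kappa=6$.

The derivative of $\Phi_1$ in a delivery rate is $2x-\tau/x+\tau/(6-x)$. It vanishes at $x=\frac12$ and is positive at $x=1$. Player 2 is the mirror image under $x\mapsto6-x$. By (4), the equilibrium has $\tilde\beta^{[1]}_\kappa=\frac12$, $\tilde\beta^{[2]}_\kappa=\frac{11}2$, $\tilde\alpha=4$ and $\tilde r=0$.

Now consider the state with $\beta^{[1]}_\kappa=1$, $\beta^{[2]}_\kappa=5$, $\hat\alpha=4$ and all multipliers equal to $g(0)$. Here $r=0$. The only nonzero components of $-F$ point out of $Z$, and the projection removes them. The state is stationary, yet $\beta^{[1]}_\kappa-\tilde\beta^{[1]}_\kappa=\frac12$ for all time.

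### B. (Z2) fails even when $a\le a_0$

Take a path of $s$ stations, with $s$ large. Users at $\kappa<s$ travel to $\kappa+1$, and users at $s$ travel to $s-1$. Let $N=1$, $\mathcal B_1(x)=9-(x-3)^2$, $[c_{\min},c_{\max}]=[2,4]$ and
$$\tau=1,\qquad\epsilon=s^{-3/2},\qquad a=s^{-2}.$$
Then $d=O(1/\epsilon)$, so $a\le a_0$. Moreover, $\|A\|\le\sqrt8$ and $\varsigma_G^2=O(s^{-1/2}\ln s)$.

Let $\tilde\eta$ be the equilibrium for $\zeta_\kappa\equiv3$. Set $\eta=\tilde\eta$, $c=\tilde\beta$ and $Q_\kappa=1+\phi^{-1}(3-c_\kappa)$. By Proposition 3.1, $\tilde\eta\in K$ and $|c_\kappa-3|\le\varsigma_G$. So this is an admissible stationary solution.

The function $\Phi$ is minimized at the center $z^c$ of the box, where $\beta=3$ and $\alpha=4$. Put $\ell=\lceil s^{3/4}\rceil$ and
$$n_\kappa=3\min\{1,\ \kappa/\ell,\ (s-1-\kappa)/\ell\}\quad(0\le\kappa<s),\qquad n_s=0.$$
Modify $z^c$ by setting $\alpha_{\kappa+1,\kappa}=7-n_\kappa$ for $1\le\kappa\le s-2$. This changes $O(\ell)$ coordinates, all within $[4,7]$. It gives $G=0$ and $h_\kappa=n_{\kappa-1}-n_\kappa$, so $\|r\|^2=O(1/\ell)$. Strong convexity and the minimizing property in Lemma 3.1 give
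$$\|\tilde z-z^c\|^2\le\Phi(\tilde z)-\Phi(z^c)=O\big(\ell+1/(\epsilon\ell)\big)=O(s^{3/4}).$$

The implemented rates are balanced, so $\alpha_{\kappa+1,\kappa}-\alpha_{\kappa,\kappa+1}=c_\kappa\ge2$ for $\kappa\le s-2$. Hence
$$\|\alpha-\tilde\alpha\|\ge\sqrt{2(s-2)}-O(s^{3/8})\to\infty,\qquad\text{while}\qquad\|A\|\varsigma_G\to0 .$$

### C. (Z3) fails with the printed $B'$, even under (H)

Take two stations, $N=2$, $a=\tau=1$, $\mathcal B_i(x)=9-(x-3)^2$ and $c_{\min}=4$. Fix $\epsilon$ so that $\varsigma_G\le\frac14$. Let $c_\kappa\equiv c_{\max}=\bar c\in(6,10)$. Then $B_+=10-\bar c$ and $B'=11-\bar c>1$, so $\Delta_{\min}$ and $\Delta_{\max}$ are bounded uniformly in $\bar c$.

The derivative of $\Phi_i$ at the delivery rate $\bar c/2$ is
$$P(\bar c)=\bar c-6-\frac2{\bar c}+\frac2{12-\bar c},$$
which increases from $P(6)=0$. By (4), the rates $\beta^{[i]}_\kappa=\bar c/2$ and $\alpha=4$ form the equilibrium for $\zeta_\kappa=\bar c+\epsilon P(\bar c)$. They lie in $Z$. Whenever $\epsilon P(\bar c)<B_+$, we thus obtain a stationary solution satisfying (H), with
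$$Q_\kappa-\bar Q_\kappa=\phi^{-1}(\epsilon P(\bar c))=\ln\frac{1+\epsilon P(\bar c)/B_-}{1-\epsilon P(\bar c)/B_+}.$$
This tends to infinity as $\bar c$ increases to the root of $\epsilon P(\bar c)=10-\bar c$ in $(6,10)$.
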